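# A Short Proof of the Spreading-Time Bound for Controlled Evolutionary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—In controlled evolutionary dynamics, a novel state competes with an original one along the links of a weighted undirected graph, while a controller injects it at selected nodes. Zino, Como, and Fagnani bounded the expected time to full spread under two hypotheses: the novel state wins each conflict with probability $\beta>1/2$, and the total jump rate is bounded below by a function of the number of novel nodes. We prove their theorem, with the same constants, from Kolmogorov's forward equation and a geometric sum. The proof covers open-loop and feedback policies together. The identity behind it also yields their lower bound for $\beta=1$, shows on complete graphs that the two constants of the theorem are optimal, and slightly improves the cost estimate for their feedback policy.

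## I. Introduction

Mutations, technologies, and opinions spread through local interactions, and a basic question about any of them is how long it takes to occupy a network. Evolutionary dynamics on graphs [1] is a standard setting for this question. Zino, Como, and Fagnani [2] studied a version in which links are activated at random and a controller can introduce the novel state from outside. Their main theorem [2, Theorem 1] converts a lower bound on the jump rate into an upper bound on the expected spreading time. Their fast-spread guarantees for expanders and stochastic block models are derived from it.

The difficulty is that the number of novel nodes, which we call the *level*, is generally not a Markov process, and that the control may vary in time. The proof in [2], the only one we know for this statement, has four steps. It couples the level with a birth-and-death chain, uses the gambler's ruin formula to bound a return probability, and estimates non-homogeneous holding times. It then restarts the process at random times to obtain a recursion for the worst-case time spent at a level.

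Related results are known for time-homogeneous models. For the Moran process on regular graphs, Díaz, Goldberg, Richerby, and Serna compute the expected visits to each level from an explicit invariant measure of an embedded random walk [3, Lemma 11]. For a fully connected biased voter model, Mukhopadhyay, Mazumdar, and Roy count jumps between adjacent levels through a branching process [4, Section 6]. Both computations use an embedded level process that is Markov. In discrete time, Kötzing and Krejca bound similar hitting times by constructing a potential function and applying a drift theorem [5].

In this paper, we prove the theorem of [2] by a balance argument. The expected number of jumps from level $a$ to $a+1$ exceeds that from $a+1$ to $a$ by at most one. In every configuration, the downward rate is at most $\rho=(1-\beta)/\beta$ times the upward rate. Hence, for $\beta>1/2$, each level is left upwards at most $1+\rho+\rho^2+\cdots$ times on average, and dividing by the upward rate gives the result.

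The argument runs up to a deterministic time and replaces all four steps above. It needs no auxiliary chain, potential function, or optional stopping. Balancing flows across a cut is a classical idea [6], [7], and splitting the spreading time by levels is already done in [2]–[4]. Our contribution is the observation that this balance alone proves the theorem.

Section II recalls the model. Section III contains the general bounds, with the whole proof of the theorem in Section III-A. Section IV shows that the constants are sharp, Section V treats a feedback policy, and Section VI concludes.

### A. Notation

We write $\mathbf 0$ and $\mathbf 1$ for the vectors of zeros and ones, $\mathbb R_+=[0,\infty)$, and $\mathbb I\{\cdot\}$ for an indicator. Empty sums are zero, and $c/0=+\infty$ for $c>0$. Results of [2] are numbered as in its arXiv version.

## II. The Model

The model is that of [2]. Each node is in the original state $0$ or in the novel state $1$.

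**Weighted undirected graph.** The network $\mathcal G$ is a connected graph on $\{1,\dots,n\}$ with symmetric weight matrix $W\in\mathbb R_+^{n\times n}$.

**Spreading mechanism.** Link $\{i,j\}$ is activated at rate $W_{ij}$. If its endpoints disagree, both take state $1$ with probability $\beta$, and both take state $0$ otherwise.

**Exogenous control.** Node $i$ is set to state $1$ at rate $U_i(t)$. We write $U(t)=\nu(X(t),t)$, where $X(t)\in\{0,1\}^n$ is the configuration and $\nu(x,\cdot):\mathbb R_+\to\mathbb R_+^n$ is locally integrable for every $x$. This includes both classes of policies in [2]: $\nu$ depends only on $t$ for *open-loop* policies, and only on $x$ for *feedback* policies.

The *controlled evolutionary dynamics* $(\mathcal G,\beta,U(t))$ is thus the right-continuous jump Markov process in which entry $i$ of configuration $x$ increases and decreases at the respective rates

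$$
\begin{aligned}
\lambda_i^+(x,t)&=(1-x_i)\big(\beta (Wx)_i+\nu_i(x,t)\big),\\
\lambda_i^-(x,t)&=(1-\beta)\,x_i\,\big(W(\mathbf 1-x)\big)_i .
\end{aligned}\tag{1}
$$

The following assumption is in force throughout.

**Assumption 1.** The novel state is advantaged: $1/2<\beta\le1$. Equivalently, $\rho:=(1-\beta)/\beta\in[0,1)$.

The configuration $\mathbf 1$ is absorbing. The *spreading time* and the *control cost* are

$$
T:=\inf\{t\ge0: X(t)=\mathbf 1\},\qquad J:=\int_0^T\mathbf 1^\top U(t)\,dt .
$$

We do not assume that $T$ is finite. A subscript on $\mathbb E$, when present, specifies the initial configuration.

**Definition 1.** The *minimum conductance profile* of $\mathcal G$ is

$$
\phi(a):=\min\{x^\top W(\mathbf 1-x): x\in\{0,1\}^n,\ \mathbf 1^\top x=a\},\qquad 1\le a<n .
$$

Finally, the *level*, the *boundary*, and the *effective control rate* are

$$
A(t):=\mathbf 1^\top X(t),\quad B(t):=X(t)^\top W(\mathbf 1-X(t)),\quad C(t):=(\mathbf 1-X(t))^\top U(t).
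$$

## III. General Performance Analysis

Our tool is Kolmogorov's forward equation (see, e.g., [8]), summed over a set of states. Consider a jump Markov process $X$ on a finite space, with locally integrable rates $q_{xy}(s)$ and law $p_x(s)=\mathbb P[X(s)=x]$. For every set $\mathcal S$ of states and every $t\ge0$,

$$
\mathbb P[X(t)\in\mathcal S]-\mathbb P[X(0)\in\mathcal S]
=\int_0^t\sum_{x\notin\mathcal S,\ y\in\mathcal S}\big(p_x(s)q_{xy}(s)-p_y(s)q_{yx}(s)\big)\,ds. \tag{2}
$$

In words, the probability of $\mathcal S$ changes by inflow minus outflow.

### A. Performance Guarantees

Summing (1) over $i$ and using $W=W^\top$, we see that the level increases by one at rate $\beta B+C$ and decreases by one at rate $(1-\beta)B$. For $0\le a\le n$, the upward and downward flows out of level $a$ up to time $t$ are therefore

$$
\begin{aligned}
N_a^+(t)&:=\mathbb E\int_0^t\big(\beta B(s)+C(s)\big)\,\mathbb I\{A(s)=a\}\,ds,\\
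N_a^-(t)&:=\mathbb E\int_0^t(1-\beta)B(s)\,\mathbb I\{A(s)=a\}\,ds .
\end{aligned}\tag{3}
$$

They are finite, since there are finitely many configurations and the rates are locally integrable.

**Proposition 1.** *Under Assumption 1, for every initial configuration, every $t\ge0$, and $0\le a<n$,*

$$
N_a^+(t)\le 1+\rho+\dots+\rho^{\,n-1-a}\le\frac1{1-\rho}=\frac{\beta}{2\beta-1}. \tag{4}
$$

*Proof.* The set $\mathcal S=\{x:\mathbf 1^\top x>a\}$ is entered exactly by the upward jumps from level $a$, and is left exactly by the downward jumps from level $a+1$. So (2) reads

$$
N_a^+(t)-N_{a+1}^-(t)=\mathbb P[A(t)>a]-\mathbb P[A(0)>a]. \tag{5}
$$

The right-hand side is at most $1$. Since $(1-\beta)B\le\rho(\beta B+C)$, we also have $N_{a+1}^-(t)\le\rho N_{a+1}^+(t)$. Hence

$$
N_a^+(t)\le1+\rho\,N_{a+1}^+(t).
$$

At level $n$ we have $B=C=0$, so $N_n^+(t)=0$. Iterating gives (4). ∎

The main theorem of [2] follows at once. It is stated there for $x_0=\mathbf 0$.

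**Theorem 1.** *Let $(\mathcal G,\beta,U(t))$ be a controlled evolutionary dynamics with $\beta>1/2$ and initial configuration $x_0$. Let $f:\{0,\dots,n-1\}\to\mathbb R_+$ be such that, almost surely,*

$$
B(t)+C(t)\ge f(A(t))\qquad\text{for all }t<T. \tag{6}
$$

*Then*

$$
\mathbb E_{x_0}[T]\le\frac{\beta}{(2\beta-1)f(0)}+\frac1{2\beta-1}\sum_{a=1}^{n-1}\frac1{f(a)} . \tag{7}
$$

*Proof.* We may assume $f>0$, as otherwise the bound is infinite. By (6), the upward rate $\beta B+C$ is at least $\beta f(a)$ at each level $a<n$. At level $0$, where $B=0$, it is at least $f(0)$. Since $s<T$ exactly when $A(s)<n$, definition (3) gives

$$
\mathbb E[\min\{T,t\}]=\sum_{a=0}^{n-1}\mathbb E\int_0^t\mathbb I\{A(s)=a\}\,ds
\le\frac{N_0^+(t)}{f(0)}+\sum_{a=1}^{n-1}\frac{N_a^+(t)}{\beta f(a)} . \tag{8}
$$

Insert (4) and let $t\to\infty$. Monotone convergence yields (7). ∎

**Remark 1.** Inequality (8) holds term by term, so it also gives the bounds of [2, Proposition 1] on the time spent at each level. Moreover, keeping the finite sum in (4) improves (7), under the same hypotheses, to

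$$
\mathbb E_{x_0}[T]\le\frac{\beta(1-\rho^n)}{(2\beta-1)f(0)}+\frac1{2\beta-1}\sum_{a=1}^{n-1}\frac{1-\rho^{\,n-a}}{f(a)} . \tag{9}
$$

For constant policies we recover [2, Corollary 1].

**Corollary 1.** *If $\beta>1/2$ and $U(t)=u$ for all $t$, then*

$$
\mathbb E_{\mathbf 0}[T]\le\frac{\beta}{(2\beta-1)\mathbf 1^\top u}+\frac1{2\beta-1}\sum_{a=1}^{n-1}\frac1{\phi(a)} .
$$

*Proof.* Condition (6) holds with $f(0)=\mathbf 1^\top u$ and $f(a)=\phi(a)$ for $1\le a<n$. ∎

### B. Fundamental Performance Limitation

Identity (5) also gives the lower bound of [2, Corollary 2]. That bound concerns the case $\beta=1$, in which the level never decreases.

Let the initial level be $k$. For $h\ge k$, let $T_h$ be the time at which level $h$ is reached, let $\sigma_h$ be the history up to $T_h$, and put $B_h=B(T_h)$. For $h>k$, let $J_h$ be the control cost incurred on $[T_{h-1},T_h]$.

**Corollary 2.** *If $\beta=1$ and $0<k=\mathbf 1^\top x_0<n$, then*

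$$
\mathbb E_{x_0}[T]\ge\sum_{h=k+1}^n\mathbb E\left[\frac{1-\mathbb E[J_h\mid\sigma_{h-1}]}{B_{h-1}}\right].
$$

*Proof.* Before $T_{k+1}$ the boundary equals $B_k$, which is positive because $\mathcal G$ is connected. There is no downward flow, so (5) with $a=k$ reads

$$
\mathbb E\int_0^{\min\{T_{k+1},t\}}\big(B_k+C(s)\big)\,ds=\mathbb P[T_{k+1}\le t].
$$

Thus $\mathbb E[T_{k+1}]\le1/B_k<\infty$, and both sides tend to $1$ as $t\to\infty$.

By the Markov property at jump times, the process after $T_{h-1}$ is, given $\sigma_{h-1}$, a dynamics of the same kind with a time-shifted policy. Applying the preceding limit for $h=k+1,\dots,n$ in turn gives

$$
B_{h-1}\,\mathbb E[T_h-T_{h-1}\mid\sigma_{h-1}]+\mathbb E\Big[\int_{T_{h-1}}^{T_h}C(s)\,ds\ \Big|\ \sigma_{h-1}\Big]=1 .
$$

The integral is at most $J_h$, since $C\le\mathbf 1^\top U$. Divide by $B_{h-1}$, take expectations, and sum over $h$. ∎

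## IV. A Fundamental Example

The tightness of the upper bound on complete graphs is discussed and illustrated by simulations in [2]. Our proof gives an exact statement.

Consider the complete graph on $n\ge2$ nodes with link weights $w>0$, started from $\mathbf 0$. Let the control act with total rate $K>0$ when $X(t)=\mathbf 0$, and be off otherwise. Then (6) is an equality for $f(0)=K$ and $f(a)=wa(n-a)$, $1\le a<n$.

Since $C=0$ at positive levels, (8) is an equality and $N_a^-=\rho N_a^+$ for $a\ge1$. By Theorem 1, $T$ is almost surely finite, so the right-hand side of (5) tends to $1$. Backward induction gives $N_a^+(t)\to1+\rho+\dots+\rho^{\,n-1-a}$. Hence *(9) holds with equality*.

To compare (9) with (7), note that

$$
\sum_{a=1}^{n-1}\frac1{a(n-a)}\ge\frac{2\ln n}{n},\qquad
\sum_{a=1}^{n-1}\frac{\rho^{\,n-a}}{a(n-a)}\le\frac{\rho}{(1-\rho)(n-1)} .
$$

For fixed $\beta$, the ratio of each of the two terms in (9) to its counterpart in (7) therefore tends to $1$ as $n\to\infty$. Either term can be made dominant by the choice of $K/w$. So neither $\beta/(2\beta-1)$ nor $1/(2\beta-1)$ can be replaced in (7) by a smaller constant depending only on $\beta$.

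## V. Feedback Control Policies

The policy proposed in [9] and analyzed in [2] has a parameter $K>0$. While $X(t)\ne\mathbf 1$, it acts at rate $\max\{K-B(t),0\}$ on one node in state $0$, selected as a function of $X(t)$. Proposition 1 bounds its cost directly.

**Corollary 3.** *Let $\beta>1/2$, and let $m$ be the number of levels $1\le a<n$ with $\phi(a)<K$. Under this policy,*

$$
\mathbb E_{\mathbf 0}[T]\le\frac{\beta}{(2\beta-1)K}+\frac1{2\beta-1}\sum_{a=1}^{n-1}\frac1{\max\{\phi(a),K\}},
\qquad
\mathbb E_{\mathbf 0}[J]\le\frac{\beta(1+m)}{2\beta-1}.
$$

*Proof.* Before absorption, $B+C=\max\{B,K\}$, so Theorem 1 gives the first bound. For the second, observe that $\mathbf 1^\top U=C\le\beta B+C$. The expected cost incurred at level $a$ up to time $t$ is thus at most $N_a^+(t)\le\beta/(2\beta-1)$. The control can be active only at level $0$ and at the $m$ levels with $\phi(a)<K$. Sum over these levels and let $t\to\infty$. ∎

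The time bound is that of [2, Corollary 6]. The cost bound there is $(\beta+m)/(2\beta-1)$, which is larger whenever $\beta<1$ and $m\ge1$.

## VI. Discussion and Conclusion

The spreading-time theorem of [2] reduces to the inequality $N_a^+\le1+\rho N_{a+1}^+$. This also explains why the theorem has two different constants. All levels obey the same flow bound $\beta/(2\beta-1)$, but the fraction of the jump rate guaranteed to point upwards is $1$ at level $0$ and $\beta$ elsewhere.

The flow bound uses only that the level moves by unit steps, that the top level is absorbing, and that the downward rate is at most $\rho$ times the upward rate. In particular, the proof of Theorem 1 applies unchanged to deterministic time-varying weights $W(t)$ that are nonnegative, symmetric, and locally integrable.

## References

[1] E. Lieberman, C. Hauert, and M. A. Nowak, "Evolutionary dynamics on graphs," *Nature*, vol. 433, pp. 312–316, 2005.

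[2] L. Zino, G. Como, and F. Fagnani, "Fast spread in controlled evolutionary dynamics," *IEEE Trans. Control Netw. Syst.*, vol. 10, no. 3, pp. 1555–1567, 2023. arXiv:1910.04718.

[3] J. Díaz, L. A. Goldberg, D. Richerby, and M. Serna, "Absorption time of the Moran process," *Random Struct. Algorithms*, vol. 49, 2016. arXiv:1311.7631.

[4] A. Mukhopadhyay, R. R. Mazumdar, and R. Roy, "Voter and majority dynamics with biased and stubborn agents," *J. Stat. Phys.*, vol. 181, 2020. arXiv:2003.02885.

[5] T. Kötzing and M. S. Krejca, "First-hitting times for finite state spaces," in *Proc. PPSN XV*, 2018. See also T. Kötzing, "Theory of stochastic drift," arXiv:2406.14589, Theorem 5.17.

[6] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

[7] P. H. Brill, *Level Crossing Methods in Stochastic Models*. Springer, 2008.

[8] L. Ye, X. Guo, and O. Hernández-Lerma, "Existence and regularity of a nonhomogeneous transition matrix under measurability conditions," *J. Theoret. Probab.*, vol. 21, 2008. arXiv:0804.4441.

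[9] L. Zino, G. Como, and F. Fagnani, "Controlling evolutionary dynamics in networks: A case study," *IFAC-PapersOnLine*, vol. 51, pp. 349–354, 2018.
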